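# Learning with Pure Differential Privacy: Finite Covers, Uniform Convergence and the Only Two Obstructions

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to learn under differential privacy is to fix finitely many candidates in advance and choose among them with the exponential mechanism. We show that in Vapnik's general learning setting no purely private method can learn more, provided that the candidates may be randomized.

In particular, if an $\epsilon$-differentially private algorithm attains excess risk $\alpha$ from $n$ samples, then some fixed set of at most $e^{5\epsilon n+17}$ randomized hypotheses contains a $4\alpha$-optimal one for every distribution. This lower bound on $n$ needs no assumption on the sample space, the hypothesis space or the form of the bounded loss. We also show that a learnable problem can fail to be privately learnable for only two reasons: an infinite packing, or a failure of the minimax theorem. Lastly, we settle the question of Wang, Lei and Fienberg on whether private learnability requires uniform convergence. It does not on any subclass of the given hypotheses, and it does on suitable classes of randomized ones. Under $(\epsilon,\delta)$-differential privacy even the latter statement fails.

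## 1 Introduction

Differential privacy shrinks the set of problems that can be learned. For the general learning setting, Wang, Lei and Fienberg (2016), henceforth WLF, proved that a problem is privately learnable exactly when some private algorithm asymptotically minimizes the empirical risk (AERM). This reduces the existence of one algorithm to the existence of another. It does not say what a privately learnable problem looks like.

WLF left three questions about that structure open. Is uniform convergence necessary (their Section 4.3)? Does the exponential mechanism learn every privately learnable problem (Section 1)? And when, beyond their single example of thresholds, are privacy and AERM incompatible (Section 7)?

We approach all three through one question: *Can pure differential privacy learn anything that is not essentially a finite problem?* For improper PAC learning it can, as point functions on an infinite domain show. In the general learning setting it cannot.

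**Our Contributions.** Call a distribution over hypotheses a *mixture*. Let $N(\alpha)$ be the least number of mixtures such that, for every data distribution, one of them has excess risk at most $\alpha$.

1. We prove that every $\epsilon$-differentially private learner with excess risk $\alpha$ needs
$$n\ \ge\ \frac{\log N(4\alpha)-17}{5\epsilon}$$
samples. The exponential mechanism gives a matching upper bound, up to constant factors in the accuracy and powers of $1/\alpha$ in the sample size. So a problem is privately learnable if and only if every $N(\alpha)$ is finite. At an additive logarithmic cost the factor $4$ can be brought arbitrarily close to $2$, and an example shows that $2$ is optimal.

2. We identify all obstructions. A learnable problem is privately learnable if and only if it has neither an infinite packing nor a minimax gap. For compact hypothesis spaces with lower semicontinuous losses, the packing argument used for thresholds therefore detects every learnable problem that is not privately learnable.

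3. We answer the question on uniform convergence. We also deduce that the exponential mechanism, with a suitable base measure, learns every privately learnable problem.

4. We give examples showing that the finiteness theorem extends neither to restricted classes of distributions nor to $(\epsilon,\delta)$-differential privacy.

All results are information-theoretic, and we make no claim about computation.

**Related work.** Kasiviswanathan et al. (2011) learn finite classes with the exponential mechanism of McSherry and Talwar (2007).

The closest result to ours is due to Beimel, Nissim and Stemmer (2013). They characterize pure private PAC learning, and more general optimization tasks, by *probabilistic representations*: random finite sets that are likely to contain a good hypothesis. Our proof starts from their observation that a private learner run on a dummy data set gives a useful prior. The known way to fix their random set once and for all adds a term of order $\log\log|\mathcal Z|$ to the logarithm of its size. That term is necessary for improperly learned point functions (Beimel et al., 2014). Feldman and Xiao (2015) identify it with the gap between public and private coins in Newman's (1991) theorem. We remove the dependence on the domain, using the fact that in the general learning setting a learner must compete with each of its possible outputs on every distribution.

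Packing lower bounds appear in Hardt and Talwar (2010), Chaudhuri and Hsu (2011) and Beimel et al. (2014). When error is measured by a metric, a maximal packing is a cover, as Bun et al. (2019) use for distribution learning. Excess risk has no triangle inequality, and Examples 11 and 12 show that this reasoning fails for it. Recent characterizations of private learning (Blanchard, Shetty and Rakhlin, 2026; arXiv:2612.50950) concern PAC classification.

Shalev-Shwartz et al. (2010) showed that non-private learnability does not require uniform convergence. Lemma 18 is a version of their observation that learnability makes the minimal empirical risk converge. Passing from fractional to finite covers follows the pattern of $\varepsilon$-nets (Haussler and Welzl, 1987) and $(p,q)$-theorems (Alon and Kleitman, 1992; Matoušek, 2004; Keller and Perles, 2022), although we assume no dimension bound. The proof of Lemma 9 uses the standard ultrafilter proof of Ramsey's theorem. Hanneke, Livni and Moran (2021) study minimax failures in infinite games.

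## 2 Background

### 2.1 Private learnability in the General Learning Setting

A problem is a triple $(\mathcal Z,\mathcal H,\ell)$ with a jointly measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. For a distribution $D$ on $\mathcal Z$, write
$$R_D(h)=\mathbb E_{z\sim D}\,\ell(h,z),\qquad R_D^*=\inf_{h}R_D(h),\qquad r_D(h)=R_D(h)-R_D^*.$$
The empirical risk on $Z\in\mathcal Z^n$ is $\hat R(h,Z)$. The *excess risk* of a randomized algorithm $\mathcal A$ on $D$ is $\mathbb E\,r_D(\mathcal A(Z))$, where $Z\sim D^n$. The problem is *learnable* if some algorithm has excess risk at most $\xi(n)\to0$ on every $D$.

An algorithm is $(\epsilon,\delta)$-differentially private (DP) if
$$\mathbb P(\mathcal A(Z)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(Z')\in E)+\delta$$
for all events $E$ and all $Z,Z'$ that differ in one entry. We write $\epsilon$-DP when $\delta=0$. Following WLF, a problem is *privately learnable* if it is learnable by an $\epsilon$-DP algorithm for some $\epsilon<\infty$.

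### 2.2 Covers, packings and minimax gaps

A *mixture* $\rho$ is a probability measure on $\mathcal H$. Losses and risks extend to mixtures by averaging. Let $\mathfrak D_0$ be the set of finitely supported distributions on $\mathcal Z$.

**Definition 1 (Cover).** A set of mixtures is an *$\alpha$-cover* if for every $D\in\mathfrak D_0$ it has a member $\rho$ with $r_D(\rho)\le\alpha$. Let $N(\alpha)$ be the least size of an $\alpha$-cover, and $\infty$ if none is finite.

A finite $\alpha$-cover automatically serves every distribution, because
$$\mathbb E\min_i\hat R(\rho_i,Z)\le R_D^*+\alpha \tag{1}$$
and the left side tends to $\min_iR_D(\rho_i)$ as $n\to\infty$.

**Definition 2 (Packing).** For $\gamma>0$, a sequence $D_1,D_2,\ldots$ in $\mathfrak D_0$ is an *infinite $\gamma$-packing* if no hypothesis has excess risk at most $\gamma$ on two of its terms.

A *weighting* of a family $\mathfrak F\subseteq\mathfrak D_0$ is a finitely supported probability vector $\lambda$ on $\mathfrak F$. Put $\bar\lambda=\sum_D\lambda(D)D$ and
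$$J(\lambda)=\inf_h\sum_D\lambda(D)\,r_D(h)=R^*_{\bar\lambda}-\sum_D\lambda(D)R^*_D .$$
The function $J$ is concave with values in $[0,1]$, and
$$\sum_D\lambda(D)\,r_D=r_{\bar\lambda}+J(\lambda). \tag{2}$$
We write $J(D_1,\dots,D_k)$ when $\lambda$ gives weight $1/k$ to each term.

**Definition 3 (Minimax gap).** For a nonempty $\mathfrak F\subseteq\mathfrak D_0$, let
$$\underline v(\mathfrak F)=\sup_\lambda J(\lambda),\qquad \overline v(\mathfrak F)=\inf_\rho\sup_{D\in\mathfrak F}r_D(\rho),$$
where $\lambda$ ranges over weightings of $\mathfrak F$. Always $\underline v\le\overline v$. The problem has a *minimax gap* if the inequality is strict for some $\mathfrak F$.

### 2.3 Standard tools

We use three known facts.

- **Minimax theorem** (Fan, 1953). Let $C$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal G$ be a convex set of lower semicontinuous convex real functions on $C$. Then $\min_{x\in C}\sup_{g\in\mathcal G}g(x)=\sup_{g\in\mathcal G}\min_{x\in C}g(x)$.
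- **Gibbs inequality.** Let $\mu$ be a probability measure, $g$ a bounded function and $\beta>0$. If $d\nu\propto e^{-\beta g}d\mu$, then $\int g\,d\nu\le\int g\,d\rho+\mathrm{KL}(\rho\|\mu)/\beta$ for every probability measure $\rho$.
- **Privacy and AERM imply consistency** (WLF, Corollary 9 and Section 6). Suppose an $(\epsilon,\delta)$-DP algorithm has expected empirical risk within $a$ of the infimum on every data set. Then its excess risk is at most $a+e^\epsilon-1+\delta$.

## 3 Characterization of private learnability

Our main theorem assumes nothing beyond a bounded loss.

**Theorem 4.** *For any problem $(\mathcal Z,\mathcal H,\ell)$, these conditions are equivalent.*

1. *It is privately learnable.*
2. *$N(\alpha)<\infty$ for every $\alpha>0$.*
3. *It is learnable, has no infinite $\gamma$-packing for any $\gamma>0$, and has no minimax gap.*

Section 3.1 gives $2\Rightarrow1$, which is standard. Section 3.2 gives $1\Rightarrow2$ in quantitative form. Section 3.3 gives $1\Rightarrow3\Rightarrow2$.

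### 3.1 Sufficiency: A finite cover gives a private learner

**Lemma 5 (Cover $\Rightarrow$ Private learner).** *Given mixtures $\rho_1,\dots,\rho_N$, choose $i$ with probability proportional to $\exp(-\epsilon n\hat R(\rho_i,Z)/2)$ and output $h\sim\rho_i$. This algorithm is $\epsilon$-DP, and*
$$\mathbb E\,R_D(h)\le\mathbb E\min_i\hat R(\rho_i,Z)+\frac{2\log N}{\epsilon n}+\sqrt{\frac{\log N}{2n}} .$$

*Proof.* Changing one entry changes each weight, and their sum, by a factor of at most $e^{\epsilon/2}$. The second term comes from the Gibbs inequality. The third bounds $\mathbb E\max_i\big(R_D(\rho_i)-\hat R(\rho_i,Z)\big)$ by Hoeffding's lemma. ∎

Apply the lemma and (1) to $\alpha_n$-covers, with $\alpha_n\to0$ so slowly that $\log N(\alpha_n)=o(n)$. This proves $2\Rightarrow1$.

The covers can also be merged into one base measure for Algorithm 1 of WLF. The argument of Beimel, Nissim and Stemmer (2013) would supply such a measure as well.

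**Corollary 6.** *Every privately learnable problem has a probability measure $\mu$ on $\mathcal H$ such that sampling from the law proportional to $e^{-\sqrt n\hat R(h,Z)}d\mu(h)$ privately learns it.*

*Proof.* By Theorem 4 there is a finite $(1/j)$-cover for each $j\ge1$. Let $\mu_j$ be the average of a smallest one, and let $\mu=\sum_j2^{-j}\mu_j$. The sampler is $(2/\sqrt n)$-DP. By the Gibbs inequality, on every data set its expected empirical risk exceeds the infimum by at most
$$\inf_j\left[\frac1j+\frac{\log\big(2^jN(1/j)\big)}{\sqrt n}\right].$$
This tends to $0$, so the sampler is consistent. ∎

### 3.2 Necessity: Privacy implies a finite cover

**Theorem 7 (Private learner $\Rightarrow$ Cover).** *Suppose an $\epsilon$-DP algorithm on $n$ samples has excess risk at most $\alpha>0$ on every $D\in\mathfrak D_0$. Then*

*(a) $N(2\alpha+\gamma)\le 4e^{3\epsilon n}/\gamma^2+1$ for every $\gamma>0$;*

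*(b) $\log N(4\alpha)\le5\epsilon n+17$.*

The proof is in Appendix A.1. Privacy provides a prior $\mu$ such that every distribution has a good mixture of density at most $K=e^{\epsilon n}$. Sampling hypotheses from $\mu$ need not produce a cover, since any finite sample may fail on some distribution.

The remedy is to smooth each hypothesis first. The learner competes with $h$ on every distribution, so the minimax theorem gives a mixture of density at most $K$ that is never more than $\alpha$ worse than $h$. These densities lie in a ball of radius $\sqrt K$ in $L^2(\mu)$, where risks are bounded linear functionals. A margin bound then shows that a sample of them, of size polynomial in $K$, serves all distributions at once. Part (b) needs a further argument to show that rare large losses can be avoided.

Let $n_\epsilon(\alpha)$ be the least sample size at which some $\epsilon$-DP algorithm has excess risk at most $\alpha$ on every distribution. Theorem 7 and Lemma 5 give
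$$\frac{\log N(4\alpha)-17}{5\epsilon}\ \le\ n_\epsilon(\alpha)\ \le\ 1+8\left(\frac1{\alpha\epsilon}+\frac1{\alpha^2}\right)\log N(\alpha/2). \tag{3}$$

The factor $2$ in part (a) cannot be lowered, however large a finite cover we allow.

**Example 8 (The factor 2 is optimal).** *For every $\eta\in(0,1/4)$ there is a problem with $N(1-3\eta)=\infty$ on which a $1$-DP algorithm has excess risk at most $1/2+\eta$ on every distribution. Scaling the loss gives the same ratio at any smaller accuracy.*

*Proof.* Let $\mathcal Z$ consist of the subsets of $[0,1)$ of length at least $\eta$ that are finite unions of half-open rational intervals. Let $\mathcal H=[0,1)\sqcup\mathcal Z$, with
$$\ell(t,z)=1-\tfrac12\mathbf 1(t\in z)\quad(t\in[0,1)),\qquad \ell(z',z)=\mathbf 1(z'\ne z)\quad(z'\in\mathcal Z).$$

Suppose the largest atom of $D$ is $z^*$, with mass $q$. Then $R_D^*\ge1-\max(q,\frac12)$. Every $t\in z^*$ has risk at most $1-q/2$, and hence excess risk at most $1/2$. Draw $M$ uniform points of $[0,1)$ independently of the data and apply Lemma 5 to them. One of them lies in $z^*$ except with probability at most $(1-\eta)^M$. Taking $M$ and then $n$ large gives the learner.

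Now fix mixtures $\rho_1,\dots,\rho_N$ and put $\theta=\eta^2/(2N)$. Cut $[0,1)$ into $m$ equal cells. Discard those to which some $\rho_i$ gives mass above $\theta$; there are at most $N/\theta$ of them. Form $z$ by keeping each remaining cell independently with probability $2\eta$.

The variable $\rho_i(\{t:t\in z\})$ has mean at most $2\eta$ and variance at most $\theta$. By Chebyshev's inequality, all $N$ of these variables are at most $3\eta$ with probability at least $1/2$. With probability tending to $1$ as $m\to\infty$, the set $z$ has length at least $\eta$ and, viewed as a hypothesis, has mass at most $\eta/2$ under every $\rho_i$. For a $z$ with all these properties, every $\rho_i$ has excess risk at least $1-2\eta$ on the point mass at $z$. ∎

The same construction shows that Theorem 7 needs the learner to be distribution-free. Keep only the hypotheses $t\in[0,1)$, and let $\mathfrak D$ be the class of point masses. With $M\to\infty$ slowly, the learner above makes the problem privately $\mathfrak D$-learnable in the sense of WLF. Yet every finite set of mixtures has excess risk at least $(1-3\eta)/2$ somewhere on $\mathfrak D$.

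### 3.3 What separates private from non-private learnability

Packings and minimax gaps both rule out private learning. This is $1\Rightarrow3$, proved in Appendix A.2. The converse rests on the next lemma, also proved there.

**Lemma 9 (Learnability + No packing $\Rightarrow$ Finite partition).** *Suppose the problem is learnable with rate $\xi$. Let $\eta>0$, and let $k=2^s\ge2$ satisfy $\xi(m)+m/k\le\eta$ for some $m$. If there is no infinite $(\eta/s)$-packing, then $\mathfrak D_0$ is a finite union of families $\mathfrak F$ with $\underline v(\mathfrak F)\le3\eta$.*

Without a minimax gap, each of these families is served by a single mixture of excess risk at most $4\eta$. Thus $N(4\eta)<\infty$, which proves $3\Rightarrow2$.

**Corollary 10.** *Let $\mathcal H$ be a compact Hausdorff space on which each $\ell(\cdot,z)$ is lower semicontinuous. If the problem is learnable, then it is privately learnable if and only if it has no infinite packing.*

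*Proof.* The Radon probability measures on $\mathcal H$ form a weak-$*$ compact convex set. On it, each $r_D$ with $D\in\mathfrak D_0$ is affine and lower semicontinuous. The minimax theorem therefore excludes a gap. ∎

**Example 11 (No requirement is redundant).** *Each of the three requirements in condition 3 of Theorem 4 can fail while the other two hold.*

*Proof. Packing.* Take $\mathcal Z=\mathbb N$, the one-point compactification $\mathcal H=\mathbb N\cup\{\infty\}$, and $\ell(h,z)=\mathbf 1(h\ne z)$. The loss class has VC dimension $1$, so the problem is learnable. Compactness excludes a gap. The point masses form an infinite $\frac12$-packing.

*Minimax gap.* Let $\mathcal H$ be the finite subsets of $\mathcal Z=\mathbb N$, with $\ell(h,z)=\mathbf 1(z\notin h)$. This is a countable version of Example 16 of WLF. The output $\{1,\dots,\max_iz_i\}$ has expected risk at most $1/(n+1)$. Any finitely many members of $\mathfrak D_0$ share a hypothesis of zero risk, so there is no packing and $\underline v(\mathfrak D_0)=0$. Every mixture has $\ell(\rho,z)\to1$ as $z\to\infty$, so $\overline v(\mathfrak D_0)=1$.

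*Learnability.* Let $\mathcal Z=\{(m,i):1\le i\le m\}$, and call $m$ the block of $(m,i)$. Let $\mathcal H=\prod_m\{1,\dots,m\}$ and $\ell(h,(m,i))=\mathbf 1(h_m\ne i)$. Compactness excludes a gap.

To exclude packings, take $\gamma>0$ and a sequence $D_j$ with optimal hypotheses $h^j$. Pass to a subsequence on which the mass of each block $m$ converges to some $p_m$, and choose $m_0$ with $\sum_{m>m_0}p_m<\gamma$. Pass to a further subsequence on which the $h^j$ agree on the blocks up to $m_0$. Its first term $D_1$ is supported on the blocks up to some $M\ge m_0$. For large $j$, the hypothesis that follows $h^1$ up to block $M$ and $h^j$ afterwards is optimal for $D_1$ and $\gamma$-optimal for $D_j$.

The point masses in block $m$ show that $N(1/2)\ge m/2$ for every $m$. By Theorem 4, the problem is not learnable. ∎

The packing in Lemma 9 may be at a scale smaller than $\eta$ by the logarithm of the non-private sample size. This loss is unavoidable. So even for compact problems, Theorem 7 rules out private learning at accuracies where no infinite packing exists.

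**Example 12 (The logarithm is necessary).** *For every integer $b\ge1$ there is a problem as in Corollary 10, learnable at rate $O(\sqrt{2^b/n})$, with $N(\alpha)=\infty$ for all $\alpha<1/2$ and no infinite $\frac1{2b}$-packing.*

*Proof.* Let $\mathcal H$ be the subsets of $\mathcal Z=\mathbb N$ with at most $2^b$ elements, in the product topology, and let
$$\ell(h,z)=\tfrac12\mathbf 1(z\notin h)+\tfrac1{2b}\log_2\max(|h|,1).$$
The rate follows from the VC bound. Each mixture has $\liminf_{z\to\infty}\ell(\rho,z)\ge1/2$, whereas $\ell(\{z\},z)=0$. Hence $N(\alpha)=\infty$ for $\alpha<1/2$.

In any infinite sequence from $\mathfrak D_0$, two terms have optimal sets of the same size $j$. If $j\le2^{b-1}$, the union of these sets is $\frac1{2b}$-optimal for both. Otherwise both optimal risks are at least $\frac12-\frac1{2b}$, and the empty set is $\frac1{2b}$-optimal for both. ∎

## 4 Private learning and uniform convergence

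As in WLF, a class $\mathcal C$ has *uniform convergence* if
$$\sup_D\ \mathbb E_{Z\sim D^n}\sup_{\rho\in\mathcal C}\big|\hat R(\rho,Z)-R_D(\rho)\big|\to0 .$$
Adding useless hypotheses can destroy this property without affecting learnability. The substantive question is therefore whether it holds on some class that still contains near-optimal hypotheses, that is, on a cover.

Theorem 4 answers yes for mixtures. At every accuracy, a privately learnable problem has a cover with uniform convergence, and even a finite one.

For convex problems mixtures are unnecessary. Suppose $\mathcal H$ is a closed bounded convex subset of a separable Hilbert space, and each $\ell(\cdot,z)$ is continuous and convex. By Jensen's inequality each mixture can be replaced by its mean, so the cover can be taken to be a finite subset of $\mathcal H$.

Without convexity, the answer for subclasses of $\mathcal H$ is no.

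**Example 13.** *There is a problem that a $0$-DP algorithm learns with zero excess risk, but in which no $\alpha$-cover $\mathcal C\subseteq\mathcal H$ with $\alpha<1$ has uniform convergence.*

*Proof.* Let $\mathcal H=[0,1]$, let $\mathcal Z$ be its finite subsets, and let $\ell(h,z)=\mathbf 1(h\in z)$. A uniformly random $h$ has expected risk $0$ under every $D$.

A finite $\mathcal C\subseteq\mathcal H$ has excess risk $1$ on the point mass at $z=\mathcal C$, so a cover inside $\mathcal H$ must be infinite. Choose $M$ of its elements, and let $z$ be a uniformly random subset of them. Each of the $M$ elements has risk $1/2$. For fixed $n$ and $M\to\infty$, with probability tending to $1$ one of them has empirical risk $0$. ∎

## 5 Results under $(\epsilon,\delta)$-differential privacy

With approximate privacy, mixtures no longer restore uniform convergence, even when $\delta$ decays faster than every polynomial.

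**Proposition 14.** *Some problem is learnable by an $(\epsilon_n,\delta_n)$-DP algorithm with $\epsilon_n\to0$ and $\delta_n=e^{1-\sqrt n}$, although none of its $\frac18$-covers has uniform convergence.*

*Proof.* Let $\mathcal H=\mathbb N\cup\{\bot\}$. A data point is either a number $x\in\mathbb N$ or a finite set $S\subset\mathbb N$. Put $\ell(\bot,\cdot)=\frac12$ and, for $h\in\mathbb N$,
$$\ell(h,x)=\tfrac12-\tfrac12\mathbf 1(h=x),\qquad\ell(h,S)=\tfrac12+\tfrac12\mathbf 1(h\in S).$$

*The learner.* We use the exponential mechanism with a default option, in the manner of stability-based selection. Let $\theta=n^{-1/4}$ and $u(h)=2n\big(\frac12-\hat R(h,Z)\big)$. Give weight $e^{\theta u(h)}$ to each number $h$ that occurs as a data point, and weight $e^{\sqrt n}$ to $\bot$. Call this measure $w_Z$, and sample from its normalization.

Between neighboring data sets, $u$ changes by at most $2$. At most one candidate disappears, and its weight is at most $e$. Hence $w_Z(E)\le e^{2\theta}w_{Z'}(E)+e$ for every $E$, and the same holds with $Z$ and $Z'$ exchanged. Both total weights are at least $e^{\sqrt n}$. The algorithm is therefore $(\epsilon_n,\delta_n)$-DP with $e^{\epsilon_n}=e^{2\theta}(e^{2\theta}+\delta_n)$.

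Numbers that are not candidates have $u\le0=u(\bot)$, and the weight of $\bot$ corresponds to a bonus of $n^{3/4}$ in its score. By the Gibbs inequality, the expected empirical risk is within $\big(n^{3/4}+n^{1/4}\log(n+1)\big)/(2n)$ of the infimum. So the algorithm is consistent.

*The covers.* For every $x$, a $\frac18$-cover contains a mixture $\rho_x$ with $\rho_x(\{x\})\ge3/4$. Let the data be uniformly random subsets of $\{1,\dots,M\}$. For $x\le M$, the risk of $\rho_x$ is at least $11/16$. As $M\to\infty$, with probability tending to $1$ some $x\le M$ lies in none of the $n$ sampled sets. The empirical risk of that $\rho_x$ is at most $10/16$. ∎

## 6 Conclusion and future work

In the general learning setting, pure differential privacy learns exactly the problems that reduce, at each accuracy, to a choice among finitely many randomized hypotheses. Among learnable problems, packings and minimax gaps account for every failure. The examples show that randomization, pure privacy and the distribution-free requirement are all needed for the finiteness theorem.

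Several quantitative questions remain. We do not know the best exponents in Theorem 7. The two sides of (3) differ by powers of $1/\alpha$, so they do not determine the rate of convergence. Lemma 9 gives no bound on the number of families. It would be useful to know whether, for compact problems, $\log N(\alpha)$ is polynomial in the non-private sample complexity and the logarithm of a suitable packing number.

## Appendix A: Proofs of technical results

### A.1 Privacy implies a finite cover

Let $\mathcal A$, $n$ and $\alpha$ be as in Theorem 7. Put $K=e^{\epsilon n}$, and let $\mu$ be the law of $\mathcal A(Z_0)$ for an arbitrary fixed $Z_0\in\mathcal Z^n$. Inner products and norms are those of $L^2(\mu)$. For $B\ge1$, let
$$\mathcal P_B=\Big\{f:\ 0\le f\le B,\ \textstyle\int f\,d\mu=1\Big\}.$$
This set is convex and weakly compact, and $\|f\|^2\le B$ on it. We identify $f$ with the mixture $f\,d\mu$, whose excess risk is $\langle f,r_D\rangle$.

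Every data set differs from $Z_0$ in at most $n$ entries, so its output law is at most $K\mu$. Averaging over $Z\sim D^n$ gives, for each $D\in\mathfrak D_0$, a density
$$g_D\in\mathcal P_K\quad\text{with}\quad\langle g_D,r_D\rangle\le\alpha. \tag{4}$$

Let $X=\sum_Dw(D)r_D$ be a finite sum with nonnegative weights of total at most $1$. If the total is positive, normalize $w$ to a weighting $\lambda$, and apply (2) and (4) to $\bar\lambda$. This gives the following bound, which is trivial when $w=0$:
$$\min_{f\in\mathcal P_K}\langle f,X\rangle\le\inf_hX(h)+\alpha. \tag{5}$$

**Lemma 15 (Domination).** *Let $b$ be a bounded function on $\mathfrak F\subseteq\mathfrak D_0$ with $J(\lambda)\le\sum_D\lambda(D)b(D)$ for every weighting $\lambda$ of $\mathfrak F$. Then some $f\in\mathcal P_K$ satisfies $\langle f,r_D\rangle\le b(D)+\alpha$ for all $D\in\mathfrak F$.*

*Proof.* By (5), $\min_{f\in\mathcal P_K}\sum_D\lambda(D)\big(\langle f,r_D\rangle-b(D)\big)\le\alpha$ for every $\lambda$. Apply the minimax theorem. ∎

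Write $r_D\wedge\tau$ for the pointwise minimum of $r_D$ and $\tau$.

**Lemma 16 (Sampling).** *Let $\mathfrak F\subseteq\mathfrak D_0$ be finite, let $\tau,\gamma>0$, and let $N>4K^3\tau^2/\gamma^2$ be an integer. There are $f_1,\dots,f_N\in\mathcal P_K$ such that*
$$\min_i\langle f_i,r_D\wedge\tau\rangle\le2\alpha+\gamma\quad\text{for all }D\in\mathfrak F.$$

*Proof.* Choose $\kappa\in(0,\gamma)$ so small that $2\tau\sqrt{K/N}<(\gamma-\kappa)/K$. For $h\in\mathcal H$, let $b_h(D)$ be $r_D(h)$ rounded up to a multiple of $\kappa$. By the definition of $J$, Lemma 15 applies to $b_h$. It gives $f_h\in\mathcal P_K$ with
$$\langle f_h,r_D\rangle\le r_D(h)+\kappa+\alpha\quad\text{for all }D\in\mathfrak F. \tag{6}$$
We choose $f_h$ as a function of $b_h$. Then $h\mapsto f_h$ is measurable and takes finitely many values.

Put $x_D=r_D\wedge\tau$ and $\psi(t)=\max(2\alpha+\gamma-t,0)$. Let $F=f_h$ with $h\sim\mu$. Since $\psi\ge0$, $g_D\le K$ and $x_D\le r_D$, inequalities (6) and (4) give
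$$\begin{aligned}
\mathbb E\,\psi(\langle F,x_D\rangle)&\ge\frac1K\int\psi(\langle f_h,x_D\rangle)\,g_D(h)\,d\mu(h)\\
&\ge\frac1K\int\big(\alpha+\gamma-\kappa-r_D(h)\big)\,g_D(h)\,d\mu(h)\ \ge\ \frac{\gamma-\kappa}K .
\end{aligned}$$

Let $F_1,\dots,F_N$ be independent copies of $F$, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. The function $\psi$ is $1$-Lipschitz. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give
$$\begin{aligned}
\mathbb E\max_{D\in\mathfrak F}\Big[\mathbb E\,\psi(\langle F,x_D\rangle)-\frac1N\sum_i\psi(\langle F_i,x_D\rangle)\Big]
&\le\frac2N\,\mathbb E\max_{D\in\mathfrak F}\Big\langle\sum_i\sigma_iF_i,\,x_D\Big\rangle\\
&\le\frac{2\tau}N\,\mathbb E\Big\|\sum_i\sigma_iF_i\Big\|\ \le\ 2\tau\sqrt{\frac KN}.
\end{aligned}$$
The last quantity is less than $(\gamma-\kappa)/K$. So some realization has $\sum_i\psi(\langle F_i,x_D\rangle)>0$ for every $D\in\mathfrak F$, which is the claim. ∎

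The next lemma removes the truncation. It is what frees part (b) from any dependence on $\alpha$.

**Lemma 17 (Avoiding rare large losses).** *Let $\beta>0$ and $\tau=200K\beta$. Let $\mathfrak F\subseteq\mathfrak D_0$ be finite, and suppose $f\in\mathcal P_K$ satisfies $\langle f,r_D\wedge\tau\rangle\le\beta$ for all $D\in\mathfrak F$. Then some $f'\in\mathcal P_{2K}$ satisfies $\langle f',r_D\rangle\le1.2(\beta+\alpha)$ for all $D\in\mathfrak F$.*

*Proof.* Fix a weighting $\lambda$ of $\mathfrak F$ and put $X=\sum_D\lambda(D)r_D$. By the minimax theorem, it suffices to find $f'\in\mathcal P_{2K}$, depending on $\lambda$, with $\langle f',X\rangle\le1.2(\beta+\alpha)$.

For $I\subseteq\mathfrak F$, let $X_I=\sum_{D\in I}\lambda(D)r_D$. By (5), choose $q_I\in\mathcal P_K$ with $\langle q_I,X_I\rangle\le\inf X_I+\alpha$. Draw $h_0\sim f$, set $I=\{D:r_D(h_0)\le\tau\}$, and then draw $h\sim q_I$. We have
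$$\mathbb E\,X_I(h)\le\mathbb E\,X_I(h_0)+\alpha\le\sum_D\lambda(D)\langle f,r_D\wedge\tau\rangle+\alpha\le\beta+\alpha. \tag{7}$$

By Markov's inequality, each $D$ is left out of $I$ with probability at most $\beta/\tau$. So for each fixed $h'\in\mathcal H$,
$$\mathbb E_I\big[X(h')-X_I(h')\big]\le\frac\beta\tau X(h').$$
The difference is nonnegative, so Markov's inequality gives $\mathbb P_I\big(X_I(h')<0.9X(h')\big)\le10\beta/\tau$. When $X(h')=0$ this event is empty.

Let $E$ be the event $X_I(h)<0.9X(h)$. Since $q_I\le K$,
$$\mathbb P(E)\le K\int\mathbb P_I\big(X_I(h')<0.9X(h')\big)\,d\mu(h')\le\frac{10K\beta}\tau=\frac1{20}.$$
Let $f'$ be the density of $h$ conditioned on the complement of $E$. Then $f'\le K/0.95\le2K$, and by (7),
$$\langle f',X\rangle\le\frac{\mathbb E\,X_I(h)}{0.9\cdot0.95}\le1.2(\beta+\alpha).\qquad∎$$

**Proof of Theorem 7.** First fix a finite $\mathfrak F\subseteq\mathfrak D_0$.

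For (a), apply Lemma 16 with $\tau=1$, so that the truncation has no effect. It gives $\lfloor4K^3/\gamma^2\rfloor+1$ densities that serve $\mathfrak F$ at accuracy $2\alpha+\gamma$.

For (b), take $\gamma=\alpha/4$, $\beta=9\alpha/4$ and $\tau=200K\beta=450K\alpha$. Lemma 16 applies with
$$N=\lfloor4\cdot1800^2K^5\rfloor+1\le e^{17}K^5 .$$
For each resulting $f_i$, apply Lemma 17 to the family $\{D\in\mathfrak F:\langle f_i,r_D\wedge\tau\rangle\le\beta\}$, keeping $f_i$ if this family is empty. We obtain $N$ members of $\mathcal P_{2K}$ that serve $\mathfrak F$ at accuracy $1.2\cdot\frac{13}4\alpha\le4\alpha$.

In both cases $N$ does not depend on $\mathfrak F$. For each $D\in\mathfrak D_0$, the $N$-tuples that serve $D$ at the stated accuracy form a weakly closed subset of the compact set $(\mathcal P_{2K})^N$. We have shown that any finitely many of these subsets intersect. Hence all of them do, and a common point is the required cover. ∎

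### A.2 The two obstructions

**Proof of $1\Rightarrow3$ in Theorem 4.** A privately learnable problem is learnable. Given $\alpha>0$, choose $n$ at which the private learner has excess risk at most $\alpha$, and take $\mu$ and $K$ as in Appendix A.1.

Lemma 15 with the constant function $b=\underline v(\mathfrak F)$ gives $\overline v(\mathfrak F)\le\underline v(\mathfrak F)+\alpha$. Since $\alpha$ is arbitrary, there is no minimax gap.

For packings, take $\alpha=\gamma/2$. By (4) and Markov's inequality, $\mu(r_D\le\gamma)\ge1/(2K)$ for every $D\in\mathfrak D_0$. Infinitely many such sets cannot be pairwise disjoint. ∎

**Lemma 18.** *Under the assumptions on $\xi$, $k$ and $\eta$ in Lemma 9, let $D_1,\dots,D_k$ be independent draws from a weighting $\lambda$. Then*
$$J(\lambda)\le\mathbb E\,J(D_1,\dots,D_k)+\eta .$$

*Proof.* Draw $z_i\sim D_i$ independently, so that $Z=(z_1,\dots,z_k)$ has law $\bar\lambda^k$. Let $\hat R^*(Z)=\inf_h\hat R(h,Z)$. Run the learner on $m$ entries drawn from $Z$ with replacement, and call its output $h$.

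The learner's guarantee for the empirical distribution of $Z$ gives
$$\mathbb E\,\hat R(h,Z)\le\mathbb E\,\hat R^*(Z)+\xi(m).$$
Given the drawn indices, at least $k-m$ entries of $Z$ are independent of $h$. So $\mathbb E\,\hat R(h,Z)\ge R^*_{\bar\lambda}-m/k$. The map $D\mapsto R_D^*$ is concave, and therefore
$$\mathbb E\,R^*_{(D_1+\dots+D_k)/k}\ \ge\ \mathbb E\,\hat R^*(Z)\ \ge\ R^*_{\bar\lambda}-\eta .$$
Subtract $\sum_D\lambda(D)R_D^*$ from both sides. ∎

**Proof of Lemma 9.** Call a family *flat* if $\underline v\le3\eta$, and suppose $\mathfrak D_0$ is not a finite union of flat families. The complements of flat families then have the finite intersection property, so they lie in an ultrafilter $\mathcal U$ on $\mathfrak D_0$. No member of $\mathcal U$ is flat.

Color a $k$-tuple from $\mathfrak D_0$ red if $J(D_1,\dots,D_k)>\eta$, and blue otherwise. Extend the coloring to shorter tuples by downward induction on the length: a tuple $y$ gets the color $c$ for which $\{D:(y,D)\text{ has color }c\}\in\mathcal U$.

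We now choose weightings $\lambda_1,\lambda_2,\ldots$ with finite supports $S_1,S_2,\ldots$. At step $t$, consider all tuples $y$ of length less than $k$ with entries in $S_1\cup\dots\cup S_{t-1}$, including the empty tuple. Let $A_t$ be the set of $D$ such that $(y,D)$ has the color of $y$ for every such $y$. It is a finite intersection of members of $\mathcal U$, so it belongs to $\mathcal U$ and is not flat. Choose a weighting $\lambda_t$ of $A_t$ with $J(\lambda_t)>3\eta$.

By construction, every tuple in $S_{t_1}\times\dots\times S_{t_k}$ with $t_1<\dots<t_k$ has the color of the empty tuple. We rule out both colors.

*Blue.* Take an integer $T\ge k^2/\eta$ and let $\lambda=\frac1T\sum_{t\le T}\lambda_t$. By concavity, $J(\lambda)>3\eta$. Draw each $D_i$ from $\lambda$ by first choosing $t_i$ uniformly and then sampling from $\lambda_{t_i}$. Except with probability at most $k^2/T\le\eta$, the $t_i$ are distinct. In that case $J(D_1,\dots,D_k)\le\eta$, since $J$ is symmetric in its arguments. Thus $\mathbb E\,J(D_1,\dots,D_k)\le2\eta$, and Lemma 18 gives $J(\lambda)\le3\eta$. This is a contradiction.

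*Red.* Pick $D_t\in S_t$ for each $t$. Any $k$ terms of this sequence with distinct indices have $J>\eta$.

There is no infinite $(\eta/s)$-packing, so every infinite sequence in $\mathfrak D_0$ has two terms $D,D'$ with a common $(\eta/s)$-optimal hypothesis. They satisfy
$$R^*_{(D+D')/2}\le\tfrac12\big(R^*_D+R^*_{D'}\big)+\eta/s .$$
Removing such pairs one at a time yields infinitely many disjoint pairs, whose midpoints form a new infinite sequence in $\mathfrak D_0$.

Perform this operation $s$ times, starting from $(D_t)$. A term of the last sequence is the average of $2^s=k$ original terms with distinct indices. Adding the inequalities over the $s$ rounds shows that these $k$ terms have $J\le\eta$. This is again a contradiction. ∎

## References

- N. Alon and D. Kleitman. Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Advances in Mathematics*, 1992.
- A. Beimel, H. Brenner, S. Kasiviswanathan and K. Nissim. Bounds on the sample complexity for private learning and private data release. *Machine Learning*, 2014.
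- A. Beimel, K. Nissim and U. Stemmer. Characterizing the sample complexity of private learners. *ITCS*, 2013. arXiv:1402.2224.
- M. Blanchard, A. Shetty and A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.
- M. Bun, G. Kamath, T. Steinke and Z. S. Wu. Private hypothesis selection. *NeurIPS*, 2019.
- K. Chaudhuri and D. Hsu. Sample complexity bounds for differentially private learning. *COLT*, 2011.
- K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 1953.
- V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing*, 2015.
- S. Hanneke, R. Livni and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.
- M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
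- D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.
- C. Keller and M. Perles. An $(\aleph_0,k+2)$-theorem for $k$-transversals. *SoCG*, 2022.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- J. Matoušek. Bounded VC-dimension implies a fractional Helly theorem. *Discrete & Computational Geometry*, 2004.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
- *The sample complexity of private PAC learning.* arXiv:2612.50950.
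- Y.-X. Wang, J. Lei and S. E. Fienberg. Learning with differential privacy: Stability, learnability and the sufficiency and necessity of ERM principle. *JMLR*, 2016. arXiv:1502.06309.
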